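# Large Scale Canonical Correlation Analysis of Categorical Data with Sparse Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical Correlation Analysis (CCA) requires whitening, and whitening usually destroys sparsity. The known exception is the indicator matrix of one categorical variable. We show that the exception extends to two variables and stops there. For two categorical variables observed on $n$ samples, the projections onto their span and onto its complement are each equivalent, within a polylogarithmic factor, to $FF^\top$ for a matrix $F$ with $n\,\mathrm{polylog}\,n$ nonzeros. Both matrices can be found in almost linear time. Two categorical variables with any number of levels can therefore be eliminated from a least squares problem with only polylogarithmic fill-in. With $q$ further sparse features, this gives least squares and CCA algorithms whose cost does not depend on conditioning, and lowers the setup cost from about $nq+q^\omega$ to $n^{1+\delta}+q^\omega$ for any $\delta>0$. For three categorical variables, nearly $n^2$ nonzeros can be necessary.

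## 1 Introduction

Canonical Correlation Analysis [13] finds the most correlated linear functions of two views of the same objects. Its largest instances are often categorical. In the word embeddings of [9], the features are indicators of a word and of its neighbors, so a row of a data matrix has a few nonzeros among many thousands of columns. The same matrices appear in econometrics as fixed effects designs [6]. We call a categorical variable a *factor*.

The expensive step of CCA is whitening the data matrices $X$ and $Y$. Lu and Foster [21] reduced CCA to a sequence of least squares (LS) problems and distinguished two cases. If each view is a single factor, whitening is a diagonal scaling, the data stay sparse, and CCA costs as little as PCA. Otherwise they use a gradient method whose cost grows with a condition number, as does the cost of its accelerated successors [1, 12]. General methods that avoid this dependence take time at least quadratic in the number of features. This raises the question of how far the first case extends: which data can be whitened without losing sparsity?

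The main contribution of this paper is an answer for categorical data.

- **Two factors can be whitened sparsely.** They can be re-encoded by features that span the same space, have polylogarithmic condition number, and have polylogarithmically many nonzeros per sample (Theorem 2).
- **Two factors can be eliminated sparsely.** The orthogonal complement of their span also has a sparse, well conditioned spanning set (Theorem 3).
- **LS and CCA become fast regardless of conditioning.** For views made of two factors and $q$ arbitrary sparse features, only the $q$ features need dense linear algebra (Theorems 4 and 5).
- **Three factors are different.** Both sparse representations can fail to exist, and CCA becomes as hard as solving general sparse linear systems (Theorem 6).

Two factors define a graph, and regression on them alone is a Laplacian system, which can be solved in nearly linear time [30, 6]. This does not give the results above. A solver applies the projection to one vector at a time, so removing two factors from $q$ other features takes $q$ solves and yields a dense $n\times q$ matrix. Nor can the other features be treated separately, because a combination of them may lie arbitrarily close to the span of the factors. We need a sparse matrix that has exactly the kernel of the projection and is well conditioned elsewhere.

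## 2 Background: Canonical Correlation Analysis of Categorical Data

### 2.1 Definition

Let $X$ and $Y$ have $n\ge2$ rows, and let $H_X,H_Y$ be the orthogonal projections onto their column spaces. The canonical correlations $d_1\ge d_2\ge\cdots$ are the singular values of $H_XH_Y$. The singular vectors belonging to nonzero $d_i$ are the canonical variables.

**Definition 1.** Let $H$ be the orthogonal projection onto a subspace $\mathcal V\subseteq\mathbb R^n$. A matrix $F$ is a *$\kappa$-frame* of $\mathcal V$ if
$$H\preceq FF^\top\preceq\kappa H .$$

The columns of a frame span $\mathcal V$. An exactly whitened data matrix is a 1-frame, but a frame may have redundant columns.

We consider views $X=[X_0,Z]$. Here $X_0=[X_1,X_2]$ consists of the indicator matrices of two factors, with unobserved levels dropped. The matrix $Z$ is any real matrix with $q$ columns, for example the indicators of further factors. A view with one factor is covered by taking $X_2=X_1$. Let $s$ be the root mean square number of nonzeros in a row of $X$, so that $X$ has at most $ns$ nonzeros.

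Time means the number of operations in exact real arithmetic. We fix $\delta\in(0,1)$ and an exponent $\omega>2$ for matrix multiplication, such as $2.372$. The notation $\tilde O$ hides powers of the logarithms of $n$, $q$ and $1/\epsilon$. These powers may depend on $\delta$, but nothing hidden depends on the entries of the data.

### 2.2 Factors and Graphs

Make a vertex for each level of the two factors, and an edge for each sample, joining its two levels. This multigraph has $n$ edges, at most $2n$ vertices, and incidence matrix $B=[X_1,-X_2]$. Thus $\mathrm{col}(X_0)$ consists of the gradients $B\phi$ of functions $\phi$ on the vertices. Its complement is spanned by the signed indicator vectors of cycles. Write $H_0$ for the projection onto $\mathrm{col}(X_0)$, and $P=I-H_0$.

**Lemma 1.** Each of $\mathrm{col}(X_0)$ and $\mathrm{col}(X_0)^\perp$ has a basis matrix $Q_0$ with $\|Q_0x\|\ge\|x\|$ for all $x$ and $\|Q_0\|_F\le n$. Both $Q_0$ and $Q_0^\top$ can be applied in time $O(n)$.

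*Proof.* Take the fundamental cuts, respectively the fundamental cycles, of a spanning forest. The entries are $0,\pm1$. The rows of the forest edges, respectively of the other edges, form an identity matrix. Products are computed by traversing the forest. ∎

## 3 Compute Sparse Frames by Iterative Correction

We build a frame in rounds. Each round measures, row by row, the error left by the columns chosen so far, and adds columns adapted to those measurements. The new columns come from the following kind of subroutine.

**Definition 2.** Let $u_1,\dots,u_n$ be positive integers with $\sum_iu_i^2\le4n$, and let $\alpha\ge1$. An *$\alpha$-dictionary* for $(\mathcal V,u)$ is a random matrix $G$, possibly empty, with nonzero columns $g_j\in\mathcal V$, such that:

- (D1) Always, $\sum_j|G_{ij}|\le\alpha u_i$ for every $i$.
- (D2) For every fixed matrix $Q$ whose columns lie in $\mathcal V$ and whose $i$th row has norm at most $u_i$ for all $i$,
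$$\mathbb E\sum_j\|Q^\top g_j\|\ge\tfrac12\|Q\|_F^2 .$$

**Algorithm 1: Frame via Iterative Correction**

**Input:** The basis $Q_0$ of $\mathcal V$ from Lemma 1, and a routine for $\alpha$-dictionaries.

**Output:** A frame of $\mathcal V$.

1. For $t=1$ to $t_0=\lceil256\alpha^2\ln(20n)\rceil$:
   - Draw a fresh standard Gaussian matrix $\Omega$ with $J=\Theta(\log n)$ columns. Let $\ell_i$ be the norm of row $i$ of $\sqrt{2/J}\,Q_{t-1}\Omega$.
   - Set $\nu^2=\frac1n\sum_i\ell_i^2$ and $u_i=1+\lfloor\ell_i/\nu\rfloor$, with $u_i=1$ if $\nu=0$.
   - Draw a dictionary $G$ for $(\mathcal V,u)$. Set $w_j=\sum_iu_i|G_{ij}|$ and $M_t=\sum_jg_jg_j^\top/(\alpha w_j)$.
   - Let $Q_t=(I-M_t)Q_{t-1}$. Both $M_t$ and $Q_t$ are kept in factored form.
2. Return the columns $\sqrt{4t_0/(\alpha w_j)}\,g_j$ from all rounds.

**Theorem 1.** With probability at least $0.99$, Algorithm 1 returns a $4t_0^2$-frame of $\mathcal V$.

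The proof shows that each round reduces $\|Q_t\|_F^2$ by an expected fraction $\Omega(1/\alpha^2)$. All remaining proofs are in the supplementary materials.

Using the errors of the current solver to design its next stage is the idea behind adaptive algebraic multigrid and algebraic distances [7, 28]. The potential argument resembles the cut-matching game [16].

### 3.1 The Span of Two Factors

**Theorem 2 (sparse whitening).** In time $\tilde O(n)$ one can compute a matrix $W$ with $O(\log^8n)$ nonzeros in every row such that, with probability at least $0.99$, $F=X_0W$ is an $O(\log^{10}n)$-frame of $\mathrm{col}(X_0)$.

Here we read $u$ as edge lengths. A matrix $Q$ as in (D2) is then the gradient of a Lipschitz map, and such a map is a bounded combination of bump functions at $O(\log n)$ scales. Decompositions of this type come from Lipschitz extension [20] and $\ell_1$ oblivious routing [29].

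The proof applies to any multigraph. In terms of its Laplacian $L$, the theorem says that
$$x^\top L^+x\le\|W^\top x\|^2\le\mathrm{polylog}(n)\,x^\top L^+x\qquad\text{for all }x\in\mathrm{col}(L),$$
with a single row-sparse matrix $W$. For finite element meshes, multilevel preconditioners have this form [4]. For general graphs, the representations of $L^+$ known to us are products of many sparse matrices or inverses of sparse triangular matrices [26, 17]. Our construction calls no Laplacian solver.

### 3.2 The Complement

**Theorem 3 (sparse elimination).** In time $\tilde O(n^{1+\delta})$ one can compute a matrix $N$ that, with probability at least $0.99$, is an $\tilde O(1)$-frame of $\mathrm{col}(X_0)^\perp$. If row $i$ of $N$ has $r_i$ nonzeros, then $\sum_ir_i^2=\tilde O(n)$.

By Cauchy–Schwarz, $N^\top Z$ has $\tilde O(ns)$ nonzeros and can be formed in that time. It satisfies
$$Z^\top PZ\preceq(N^\top Z)^\top(N^\top Z)\preceq\tilde O(1)\,Z^\top PZ. \tag{1}$$
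So this sparse matrix can stand in for the dense matrix of residuals $PZ$, however nearly collinear $Z$ is with the factors. One $N$ works for every $Z$.

Here we read $u$ as edge capacities, and the dictionary consists of closed walks. We find them by adapting the tree packings of Räcke [27] and Mądry [22], with the routing through terminals used in [18]. The additional requirement is that every reduction of the graph must preserve the distance of an edge labelling from the gradients.

Cycles have been used in numerical linear algebra before. The fundamental cycles of a low stretch tree [15] give the lower bound in Definition 1 with a small trace, but they do not control the largest eigenvalue. Short cycle decompositions [5] have small overlap, but they do not span the cycle space.

## 4 Algorithm

We now use the two frames to solve LS, and then CCA. Let $\kappa=\tilde O(1)$ bound the frame constants in Theorems 2 and 3.

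### 4.1 FLS: a Frame Based Least Squares Algorithm

Fix a spanning forest. Let $P_{\rm tree}z$ be $z$ minus the gradient that agrees with $z$ on the forest. By Lemma 1, $P_{\rm tree}$ has norm at most $2n$, and it and its transpose take time $O(n)$ to apply.

**Algorithm 2: FLS**

**Input:** $X=[X_0,Z]$, a vector $y$, and an accuracy $\epsilon\in(0,1)$.

**Output:** An approximation $\hat y$ to $H_Xy$.

Steps 1–3 are done once for each view.

1. Compute $F$ and $N$ by Theorems 2 and 3.
2. Sketch $A=N^\top Z$ to get $\Sigma$ with $A^\top A\preceq\Sigma\preceq2A^\top A$. Find a maximal independent set of columns of $\Sigma$, and restrict $Z$ and $\Sigma$ to those indices.
3. Define, without forming them,
$$\tilde P=(I-FF^\top/\kappa)^{\lceil\kappa\ln(4n)\rceil}P_{\rm tree},\qquad M=FF^\top+\tilde PZ\Sigma^{-1}Z^\top\tilde P^\top .$$
4. Starting from $\hat y=0$, repeat $\hat y\leftarrow\hat y+M(y-\hat y)/(3\kappa)$ for $\lceil24\kappa^2\ln(1/\epsilon)\rceil$ steps.

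**Theorem 4.** Steps 1–3 take time $\tilde O(n^{1+\delta}+ns+q^\omega)$ and succeed with probability at least $0.97$. Step 4 then takes time $\tilde O(ns+q^2)$. It returns $\hat y=\tilde H_Xy$, together with $\beta$ such that $\hat y=X\beta$, where $\tilde H_X$ is a symmetric matrix independent of $y$ and
$$(1-\epsilon)H_X\preceq\tilde H_X\preceq H_X .$$

**Remark 1.** Suppose a view consists of a constant number of factors, with $p_1\ge p_2\ge p_3\ge\cdots$ levels. Then LS takes time $\tilde O(n^{1+\delta}+p_3^\omega)$. The two largest vocabularies do not appear in the bound.

### 4.2 Fast Algorithm for CCA

As in [21], we alternate regressions on the two views. We use block Krylov iteration [24] as the outer loop.

**Algorithm 3: F-CCA**

**Input:** Views $X,Y$, a target dimension $k$, and an accuracy $\epsilon$.

**Output:** $\hat X,\hat Y\in\mathbb R^{n\times k}$.

1. Set up FLS for both views with accuracy $\epsilon/8$.
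2. Run rank $k$ block Krylov iteration with accuracy $\epsilon/2$ on $\tilde A=\tilde H_X\tilde H_Y$. Let $\hat X$ hold the resulting left Ritz vectors.
3. Let $\hat Y$ be $\tilde A^\top\hat X$ with its columns scaled to unit length.

### 4.3 Error Analysis of F-CCA

**Theorem 5.** Let each view consist of two factors and at most $q$ further features, with row sparsity at most $s$ in the sense of Section 2.1. Let $0<\epsilon<d_k$. With probability at least $0.9$, the columns of $\hat X$ and of $\hat Y$ are orthonormal, they lie in $\mathrm{col}(X)$ and $\mathrm{col}(Y)$ respectively, and
$$\|\hat X^\top\hat Y-\mathrm{diag}(d_1,\dots,d_k)\|_2\le\epsilon .$$
The time, including the computation of their coefficient vectors, is
$$\tilde O\!\left(n^{1+\delta}+q^\omega+\frac{k(ns+q^2)}{\sqrt\epsilon}+\frac{nk^2}{\epsilon}+\frac{k^3}{\epsilon^{3/2}}\right).$$

No condition number or gap appears. When $q^\omega\le n$, this is the cost of block Krylov PCA on a matrix with $ns$ nonzeros, up to logarithms and the term $n^{1+\delta}$.

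## 5 Comparisons and Limits

### 5.1 Other Algorithms

The comparisons here are between proved running times. Let $p$ be the total number of features, which can be of order $n$.

- **Gradient methods** [21, 12, 1] have bounds polynomial in a condition number. Two factors whose graph is a path already give $X^\top X$ a condition number of order $n^2$ on its range. Normalizing the columns, or deflating the top half of the spectrum, changes this only by a constant.
- **Sketching** solves LS in time $\tilde O(ns+p^\omega)$ [25]. If the matrix is well conditioned apart from $j$ large singular values, this improves to $\tilde O(ns+p^2+j^\omega)$ [8].
- **Block elimination with a Laplacian solver** [30, 6], followed by a sketch of the residuals, takes time $\tilde O(nq+q^\omega)$, up to a logarithm of the condition number. This is the best bound we know of from earlier tools.

For example, take $s,k,\epsilon$ constant and $q=n^{0.4}$. A view could hold the two words adjacent to a token, with unrestricted vocabulary, and several more distant words from a vocabulary of size about $q$. Block elimination takes time about $n^{1.4}$, and F-CCA takes $\tilde O(n^{1+\delta})$. For $q=0$, a nearly linear running time already follows from [30], and what is new is the sparse representation.

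### 5.2 Three Factors

**Theorem 6.** Consider indicator matrices $X$ of three factors.

(a) For infinitely many $n$ there is an $X$ such that every matrix whose columns span $\mathrm{col}(X)^\perp$ has $\Omega(n^2)$ nonzeros.

(b) For every constant $C$ and infinitely many $n$ there is an $X$ such that every $n^C$-frame of $\mathrm{col}(X)$ has $\Omega(n^2/\log^2n)$ nonzeros.

(c) Let $A$ be a nonsingular matrix with entries $0,\pm1$ and $m$ nonzeros. Finding $x$ with $\|Ax-b\|\le\epsilon\|b\|$ reduces to $O(\log(m/\epsilon))$ CCA computations, with $O(m)$ additional work for each. In each of them, one view has three factors and $O(m)$ rows, and the other is a single column. The task is to find the coefficients of a variable whose correlation is within $1/2$ of the optimum.

Parts (a) and (b) are unconditional and rest on the linear distance of low density parity check codes [11]. Part (c) is an elementary reduction in the spirit of [19].

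## 6 Conclusion and Future Work

Two categorical variables can be whitened and eliminated without losing sparsity, and three in general cannot. This extends the fast indicator case of Lu and Foster to views with two unrestricted factors and polynomially many further features.

The logarithmic factors in our proofs are large. We have not run experiments or analyzed rounding errors. It remains open whether $N$ can be found in time $\tilde O(n)$, and whether it can be made sparse in every row. The latter would replace $ns$ by the exact number of nonzeros in Theorems 4 and 5.

# Supplementary Materials

## A Proof of Theorem 1

Fix a round, condition on the earlier rounds, and write $Q=Q_{t-1}$ and $M=M_t$. The triangle inequality gives $\|u\|\le2\sqrt n$, so $u$ is a valid input for the dictionary.

**A round never increases the potential.** By Cauchy–Schwarz,
$$(g_j^\top z)^2\le w_j\sum_i|G_{ij}|\,z_i^2/u_i .$$
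Dividing by $\alpha w_j$, summing over $j$ and using (D1) gives $z^\top Mz\le\|z\|^2$. The range of $M$ lies in $\mathcal V$, so $0\preceq M\preceq H$. Hence the columns of $Q_t$ stay in $\mathcal V$, and since $M^2\preceq M$,
$$\|Q_t\|_F^2\le\|Q\|_F^2-\mathrm{tr}(Q^\top MQ).$$

**A round makes progress in expectation.** Suppose $Q\ne0$, and denote its rows by $Q_i$. By chi-squared tail bounds, with probability at least $1/2$ we have $\|Q_i\|\le\ell_i\le2\|Q_i\|$ for all $i$. On this event, $\bar Q=Q/\nu$ has row norms at most $u_i$, and $\|\bar Q\|_F^2\ge n/4$.

Condition (D1) gives $\sum_jw_j\le4\alpha n$. By Cauchy–Schwarz,
$$\mathrm{tr}(\bar Q^\top M\bar Q)=\sum_j\frac{\|\bar Q^\top g_j\|^2}{\alpha w_j}\ge\frac{\big(\sum_j\|\bar Q^\top g_j\|\big)^2}{4\alpha^2n}.$$
By Jensen's inequality and (D2), the expectation of this over $G$ is at least
$$\frac{\|\bar Q\|_F^4}{16\alpha^2n}\ge\frac{\|\bar Q\|_F^2}{64\alpha^2}.$$
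Therefore $\mathbb E\|Q_t\|_F^2\le\big(1-\frac1{128\alpha^2}\big)\|Q\|_F^2$. After $t_0$ rounds the expectation is at most $n^2/(20n)^2=1/400$. By Markov's inequality, $\|Q_{t_0}\|_F\le1/2$ with probability at least $0.99$.

**A small potential gives a frame.** Let $S=(I-M_{t_0})\cdots(I-M_1)$. Any $z\in\mathcal V$ equals $Q_0x$ with $\|x\|\le\|z\|$, so $\|Sz\|=\|Q_{t_0}x\|\le\|z\|/2$. Telescoping gives
$$I-S=\sum_t(I-M_{t_0})\cdots(I-M_{t+1})M_t .$$
Each $I-M_t$ is a contraction, and so
$$\tfrac12\|z\|\le\sum_t\|M_tz\|\le\Big(t_0\sum_tz^\top M_tz\Big)^{1/2}.$$
Thus $H\preceq4t_0\sum_tM_t\preceq4t_0^2H$. The middle matrix is $FF^\top$ for the output $F$. ∎

Apart from its $t_0$ dictionary calls, the algorithm does $O(t_0^2\log n)$ matrix-vector products with $Q_0$, the dictionaries and their transposes. So it remains to construct sparse dictionaries quickly with $\alpha=\tilde O(1)$.

## B Proof of Theorem 2

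Give edge $i$ length $u_i$, and let $\mathrm{dist}$ be the shortest path distance. Edges have length at least 1, and components have diameter at most $\sum_iu_i\le2n$. Let $h=\lceil\log_2(2n)\rceil$, and let $J$ and $\rho$ be sufficiently large multiples of $\lceil\log n\rceil$.

**Partitions of unity.** For each scale $r=2^l$ with $0\le l\le h$, we construct nonnegative functions $\psi^l_a$ on the vertices, each with a center vertex $c^l_a$, such that:

1. $\sum_a\psi^l_a=1$, and at most $J$ terms are nonzero at any vertex.
2. If $\psi^l_a(v)>0$, then $\mathrm{dist}(v,c^l_a)\le\rho r$.
3. If edge $i$ joins $v$ and $v'$, then $\sum_a|\psi^l_a(v)-\psi^l_a(v')|\le40u_i/r$.

For $l=0$, take the indicators of single vertices, each its own center. For $l=h$, take the indicators of the components, with any center in each.

For the other scales we use the random shifts of [23]. Give each vertex $c$ an independent exponential variable $\theta_c$ of mean $r$. Assign each $v$ to the center $c$ that maximizes $\theta_c-\mathrm{dist}(c,v)$. Comparing with $c=v$ shows that $v$ is within $\max_c\theta_c$ of its center. For each resulting cluster $C$, define
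$$f_C(v)=\min\{r,\ \mathrm{dist}(v,\text{complement of }C)\}.$$
This function is 1-Lipschitz and vanishes outside $C$.

Fix $v$ and $c$, and condition on all shifts except $\theta_c$. By memorylessness, the probability that $c$ wins at $v$ by more than $2r$ is at least $e^{-2}$ times the probability that it wins. Summing over $c$, the winning margin exceeds $2r$ with probability at least $e^{-2}$. In that case the ball of radius $r$ around $v$ lies in one cluster $C$, and $f_C(v)=r$.

Repeat this $J$ times independently, and let $f(v)$ be the vector of the values at $v$ of all the resulting functions. Since $e^{-2}>1/10$, Chernoff and union bounds give the following with probability at least $1/2$: at every scale, all shifts are at most $\rho r$, and $\|f(v)\|_1\ge Jr/10$ for all $v$. If this fails, return the empty dictionary.

Otherwise put $\psi^l(v)=f(v)/\|f(v)\|_1$. Properties 1 and 2 are immediate. At most $2J$ of the functions are nonzero at $v$ or $v'$, so
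$$\|\psi^l(v)-\psi^l(v')\|_1\le\frac{2\|f(v)-f(v')\|_1}{\|f(v)\|_1}\le\frac{4Ju_i}{Jr/10},$$
which is property 3.

Each repetition takes two runs of Dijkstra's algorithm. One finds the clusters. The other starts from the edges between clusters and finds the distances to the complements.

**The dictionary.** For $0\le l<h$, let
$$\phi_{lab}=3\rho\,2^l\,\psi^l_a\,\psi^{l+1}_b .$$
The columns of $G$ are the nonzero vectors $B\phi_{lab}$. At most $hJ^2$ of these functions are nonzero at any vertex, so $G$ is built in time $\tilde O(n)$.

The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. Hence
$$\sum_{a,b}|(B\phi_{lab})_i|\le3\rho\,2^l\Big(\frac{40}{2^l}+\frac{40}{2^{l+1}}\Big)u_i=180\rho\,u_i .$$
This gives (D1) with $\alpha=180\rho h=O(\log^2n)$.

For (D2), write $Q=B\Phi$. The bounds on the rows of $Q$ say that the vector-valued function $\Phi$ is 1-Lipschitz. Let $\Phi_l=\sum_a\psi^l_a\,\Phi(c^l_a)$. Then $\Phi_0=\Phi$, $B\Phi_h=0$, and
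$$\Phi_l-\Phi_{l+1}=\sum_{a,b}\psi^l_a\psi^{l+1}_b\big(\Phi(c^l_a)-\Phi(c^{l+1}_b)\big).$$
In each nonzero term, the two centers are within $3\rho2^l$ of each other by property 2. Summing over $l$ gives $Q=\sum_jg_jv_j^\top$ with $\|v_j\|\le1$. Therefore
$$\|Q\|_F^2=\sum_jg_j^\top Qv_j\le\sum_j\|Q^\top g_j\|.$$
This holds with probability at least $1/2$, which proves (D2).

Apply Theorem 1 with $t_0=O(\log^5n)$. The columns of $W$ are the scaled functions $\phi_{lab}$ from all rounds, with signs reversed on the second factor. Each row of $W$ has at most $t_0hJ^2=O(\log^8n)$ nonzeros. ∎

## C Proof of Theorem 3

### C.1 Preliminaries

A *network* $\Gamma$ is a loopless multigraph with oriented edges and capacities $u_e>0$. A *labelling* $z$ assigns to each edge a vector in a common Euclidean space. For a walk $\gamma$, let $z(\gamma)$ be the signed sum of the labels along it. Define
$$\mathrm{cost}_\Gamma(\phi)=\sum_eu_e\|z_e-(\nabla\phi)_e\|,\qquad D_\Gamma(z)=\min_\phi\mathrm{cost}_\Gamma(\phi),$$
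where $\phi$ ranges over vector-valued functions on the vertices. When an edge of one network represents a path $\gamma$ in another, it receives the label $z(\gamma)$. None of the constructions below looks at $z$.

We use three standard results.

- **Low stretch forests** [10]. Given a multigraph with $m\le2n$ edges and positive lengths, a spanning forest of total stretch $O(m\log^3n)$ can be found deterministically in time $\tilde O(m)$. The stretch of an edge is the forest distance between its endpoints divided by its length.
- **Cut sparsification** [2]. Given a network with $m\le n$ edges and $v$ vertices, one can compute in time $\tilde O(m+v)$ numbers $b_e\ge0$ with $\sum_eb_e=O(v\log n)$ and the following property. Keep each edge independently with any probability $p_e\ge\min(1,b_e)$, and give it capacity $u_e/p_e$. Then every cut is preserved within a factor $1\pm\frac12$, except with probability $n^{-10}$.
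- **Chernoff bound.** A sum of independent variables in $[0,a]$ exceeds $\tau$ with probability at most $2^{-\tau/a}$, provided $\tau$ is at least six times its mean.

The *congestion* of an edge $f$ under a weighted family of walks is the total weight traversing $f$, counted with multiplicity, divided by $u_f$. An edge that represents a path counts as that path, weighted by its capacity.

### C.2 Reducing the Number of Vertices

**Lemma 2.** There is $\eta=O(\log^3n)$, $\eta\ge1$, with the following property. Let $\Gamma$ have $m\le n$ edges, let $K\ge1$, and let $\pi$ be a distribution on the edges with $\pi_e\ge1/(2m)$. In time $\tilde O(m)$ one can construct, in implicit form, weighted simple cycles $(x_\gamma,\gamma)$ and a *core* network $\Gamma^\circ$ with at most $m$ edges, such that:

1. The vertices of $\Gamma^\circ$, called terminals, are at most $4m/K$ vertices of $\Gamma$. There are none if $m\le K$.
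2. Each core edge represents a simple path with no terminal in its interior. For each nonterminal $v$ there are at most two terminals such that every represented path through $v$ has an end at one of them.
3. The congestions $c_f$ caused by the cycles and core edges satisfy $c_f\le4\eta K$ and $\sum_f\pi_fc_f\le3\eta$.
4. For every $z$, we have $D_\Gamma(z)\le\sum_\gamma x_\gamma\|z(\gamma)\|+D_{\Gamma^\circ}(z)$.

*Proof.* **The forest.** Give edge $e$ length $\pi_e/u_e$ and multiplicity $\lceil m\pi_e\rceil$, and take a low stretch forest $T$. Then $\sum_e\pi_e\,\mathrm{stretch}(e)\le\eta$.

Let $T_e$ be the forest path between the endpoints of $e$. For $f\in T$, let $\mathrm{load}(f)=\sum_{e:f\in T_e}u_e$, a sum that includes $e=f$. Exchanging the order of summation gives
$$\sum_{f\in T}\pi_f\frac{\mathrm{load}(f)}{u_f}=\sum_e\pi_e\,\mathrm{stretch}(e)\le\eta. \tag{2}$$
Call $f\in T$ *heavy* if $\mathrm{load}(f)>2\eta Ku_f$. By (2), fewer than $m/K$ edges are heavy.

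**The terminals.** Root each tree. The terminals are the endpoints of the heavy edges together with their pairwise lowest common ancestors. This closure at most doubles their number, which gives property 1.

Each component of $T$ minus the terminals is adjacent to at most two terminals. One may lie above it, and two below it would have their lowest common ancestor inside it. Call a forest path a *segment* if it joins two terminals and has no terminal in its interior. It follows that the segments are edge-disjoint.

**Cycles and core edges.** For each edge $e=(a,b)$ outside $T$, define a walk $\gamma_e$ as follows.

- If $T_e$ contains at most one terminal, $\gamma_e$ is the cycle formed by $e$ and $T_e$. Output it with weight $u_e$.
- Otherwise let $a',b'$ be the first and last terminals on $T_e$. Then $\gamma_e$ goes from $a'$ to $a$ in $T$, crosses $e$, and goes from $b$ to $b'$ in $T$. It becomes a core edge of capacity $u_e$.

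For $f\in T$, put
$$\lambda_f=u_f+\sum_{e\notin T:\ f\in\gamma_e}u_e\le\mathrm{load}(f).$$
In each segment $\sigma$, choose an edge $f_\sigma$ that minimizes $\lambda_f$, and make $\sigma$ a core edge of capacity $\lambda_{f_\sigma}$.

A represented path through a nonterminal $v$ has an end at a terminal adjacent to the component of $v$. This gives property 2.

Edges outside $T$ have $c_f=1$, and edges in $T$ have $c_f\le2\lambda_f/u_f$. A heavy edge has two terminal endpoints, so it lies on no $\gamma_e$ and has $\lambda_f=u_f$. Together with (2), this gives property 3.

**Property 4.** Take an optimal $\phi$ on the terminals. Deleting the edges $f_\sigma$ from $T$ leaves at most one terminal in each component. So $\phi$ extends to all vertices in such a way that $r=z-\nabla\phi$ vanishes on the remaining forest edges. Then $\|r_{f_\sigma}\|=\|r(\sigma)\|$, and for $e\notin T$,
$$\|r_e\|\le\|r(\gamma_e)\|+\sum_{\sigma:\ f_\sigma\in\gamma_e}\|r(\sigma)\|.$$
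Multiplying by the capacities and adding gives
$$\mathrm{cost}_\Gamma(\phi)\le\sum_{e\notin T}u_e\|r(\gamma_e)\|+\sum_\sigma\lambda_{f_\sigma}\|r(\sigma)\|.$$
For a cycle, $r(\gamma_e)=z(\gamma_e)$. The other terms add up to $D_{\Gamma^\circ}(z)$.

**Time.** Each walk is stored through the endpoints of its forest paths. Adding a value along a forest path, summing along one, and finding its first or last terminal each take polylogarithmic time with standard tree data structures. ∎

### C.3 One Level of the Recursion

**Lemma 3.** There is $\Lambda=O(\log^3n)$, $\Lambda\ge1$, with the following property. Let $\Gamma$ have $m\le n$ edges, let $K\ge1$ be an integer, and let $R=K\lceil\log_2n\rceil$. In time $\tilde O(mK)$, a randomized procedure returns weighted simple cycles and at most $R$ networks $\Gamma_t$ such that:

1. Each $\Gamma_t$ has at most $\Lambda m/K$ edges and satisfies property 2 of Lemma 2.
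2. The cycles and all the $\Gamma_t$ together cause congestion at most $\Lambda$.
3. For every fixed $z$,
$$\mathbb E\Big[\sum_\gamma x_\gamma\|z(\gamma)\|+\sum_tD_{\Gamma_t}(z)\Big]\ge D_\Gamma(z).$$

*Proof.* **Averaging the congestion.** Apply Lemma 2 in $R$ rounds. Start with weights $w_f=1$, and in each round use
$$\pi_f=\frac{w_f}{2\sum_ew_e}+\frac1{2m}.$$
After round $t$, multiply $w_f$ by $1+c^t_f/(4\eta K)$, where $c^t_f$ is the congestion in that round.

The total weight grows by a factor of at most $1+3/(2K)$ per round. Since $1+x\ge2^x$ on $[0,1]$, every $f$ satisfies
$$2^{\sum_tc^t_f/(4\eta K)}\le m\,e^{3R/(2K)},\qquad\text{and hence}\qquad\sum_tc^t_f\le13\eta R. \tag{3}$$
If $m\le K$, the cores are empty. In that case we return all the cycles with their weights divided by $R$, and the lemma follows. Assume from now on that $K<m$.

**Sampling the cores.** Let $e$ be an edge of the $t$th core $\Gamma_t^\circ$, with capacity $u_e$ and path $\gamma$. Set
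$$p_e=\min\Big\{1,\ b_e+\frac1K\sum_{f\in\gamma}\frac{u_e}{u_f}\Big\},$$
where $b_e$ comes from cut sparsification of that core. These probabilities have three properties.

- We have $p_e\ge1/K$, because $\gamma$ contains an edge of capacity at most $u_e$: its nonforest edge, or $f_\sigma$.
- If $p_e<1$, then $u_e/p_e\le Ku_f$ for every $f\in\gamma$.
- We have $\sum_ep_e=O((\eta+\log n)m/K)$, because $\sum_fc_f^t\le6\eta m$.

Draw two independent samples $\Gamma_t',\Gamma_t''$ of each core. Let $\Gamma_t$ be their union, keeping repeated edges as parallel edges.

By (3), the cycles and all the samples cause expected congestion at most $26\eta R$ on each edge. Each nonconstant contribution is at most $K$. By the Chernoff bound, with probability at least $1-1/(8n)$, all congestions are $O(\eta R)$ and each $\Gamma_t$ has $O((\eta+\log n)m/K)$ edges.

We check these two conditions and return nothing if one fails. Otherwise we return everything, with all weights and capacities multiplied by $24/R$. This gives properties 1 and 2.

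**The samples preserve $D$.** We work with the capacities before the final scaling. Let $\mathcal E$ be the event that the checks pass and that every sample preserves the cuts of its core within $1\pm\frac12$. Then $\Pr(\mathcal E^c)\le1/(4n)\le1/(4K)$.

Fix $t$ and drop it from the notation. On $\mathcal E$, every cut has at most three times as much capacity in $\Gamma''$ as in $\Gamma'$. So the capacity-weighted sum of $\|(\nabla\psi)_e\|$ over $\Gamma''$ is at most three times the same sum over $\Gamma'$, for every $\psi$. For scalar $\psi$ this follows by integrating over level sets. For vector-valued $\psi$ it follows by averaging over Gaussian projections.

Let $\phi'$ be a minimizer of $\mathrm{cost}_{\Gamma'}$, chosen as a function of $\Gamma'$ alone. Let $\phi$ minimize the cost on $\Gamma'\cup\Gamma''$. The triangle inequality and the preceding comparison for $\psi=\phi-\phi'$ give, on $\mathcal E$,
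$$\mathrm{cost}_{\Gamma''}(\phi')\le\mathrm{cost}_{\Gamma''}(\phi)+3\,\mathrm{cost}_{\Gamma'}(\phi)+3\,\mathrm{cost}_{\Gamma'}(\phi')\le6D_{\Gamma'\cup\Gamma''}(z). \tag{4}$$

By Markov's inequality, with probability at least $1/2$ the sample $\Gamma'$ satisfies $\Pr(\mathcal E^c\mid\Gamma')\le1/(2K)$. For such a $\Gamma'$, every core edge $e$ has
$$\Pr(e\in\Gamma''\text{ and }\mathcal E\mid\Gamma')\ge p_e-\frac1{2K}\ge\frac{p_e}2 .$$
Consequently
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{cost}_{\Gamma''}(\phi')\mid\Gamma']\ge\tfrac12\mathrm{cost}_{\Gamma^\circ}(\phi')\ge\tfrac12D_{\Gamma^\circ}(z).$$
Combining this with (4) gives $\mathbb E[\mathbf 1_{\mathcal E}D_{\Gamma'\cup\Gamma''}(z)]\ge D_{\Gamma^\circ}(z)/24$.

The cycles do not depend on the samples, and they are returned with probability at least $3/4$. By property 4 of Lemma 2, each round therefore contributes at least $D_\Gamma(z)/24$ in expectation. Summing over the $R$ rounds and scaling by $24/R$ proves property 3. ∎

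### C.4 The Dictionary

**Recursion.** Let $\Gamma$ be the graph of $X_0$ with capacities $u$, and let $K=\lceil\max(n^\delta,\Lambda^2)\rceil$. Apply Lemma 3 to $\Gamma$, and then recursively, with fresh randomness, to every nonempty network it returns.

Each level divides the number of edges in a network by at least $\sqrt K$, so there are at most $h=\lfloor2/\delta\rfloor+1$ levels. The total number of edges grows by a factor of at most $\Lambda\lceil\log_2n\rceil$ per level. The time is therefore $\tilde O(nK)=\tilde O(n^{1+\delta})$.

Every cycle found at any level represents a closed walk in $\Gamma$. By induction on the levels, these weighted walks cause congestion at most $\Lambda^h$, and
$$\mathbb E\sum_\gamma x_\gamma\|z(\gamma)\|\ge D_\Gamma(z)\qquad\text{for every fixed }z. \tag{5}$$

Suppose a closed walk in a child network visits each vertex at most $a$ times. Then it has at most $2a$ steps incident to any terminal. By property 2 of Lemma 2, its expansion in the parent visits each vertex at most $4a$ times. So each of our walks traverses any edge of $\Gamma$ at most $\mu=2\cdot4^h$ times.

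**Rounding.** The walks may be too long to write out, so we sample them. Keep each $\gamma$ independently with probability $\min(1,x_\gamma)$, and give it weight $\max(1,x_\gamma)$. Set
$$\alpha=7\Lambda^h+\mu\log_2(4n)=\tilde O(1).$$
If the kept walks cause congestion above $\alpha$, return the empty dictionary. Otherwise the columns of $G$ are the nonzero vectors $\max(1,x_\gamma)\chi_\gamma$, where $\chi_\gamma\in\mathbb Z^n$ counts the signed traversals of a kept walk $\gamma$.

When the check passes, the kept walks have total length at most $\alpha\sum_iu_i\le2\alpha n$. We can therefore expand and check them in time $\tilde O(n)$, stopping if this length is exceeded.

The columns lie in $\mathrm{col}(X_0)^\perp$ because the walks are closed, and (D1) holds by the check. Every nonzero entry of $G$ has magnitude at least 1, so row $i$ has at most $\alpha u_i$ nonzeros.

**Condition (D2).** Fix the outcome of the recursion, and condition on a particular walk being kept. On edge $i$, the walks with $x_\gamma\ge1$ contribute weight at most $\Lambda^hu_i$. The conditioned walk adds at most $\mu$ to this. By the Chernoff bound, the others contribute more than $6\Lambda^hu_i+\mu\log_2(2n)$ with probability at most $1/(2n)$. Since $u_i\ge1$, the check passes with conditional probability at least $1/2$.

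Let $Q$ be as in (D2), and label edge $i$ by the row $Q_i$. The preceding paragraph and (5) give
$$\mathbb E\sum_j\|Q^\top g_j\|\ge\tfrac12D_\Gamma(Q).$$
The columns of $Q$ are orthogonal to all gradients. So for every $\Phi$,
$$\|Q\|_F^2=\langle Q,\,Q-B\Phi\rangle\le\sum_iu_i\|Q_i-(B\Phi)_i\|.$$
Hence $D_\Gamma(Q)\ge\|Q\|_F^2$, which proves (D2).

Theorem 1 now gives the frame $N$. In each round, the vector of row counts of the dictionary has Euclidean norm at most $\alpha\|u\|\le2\alpha\sqrt n$. Therefore $\sum_ir_i^2\le4\alpha^2t_0^2n=\tilde O(n)$. ∎

## D Proofs of Theorems 4 and 5

**Proof of Theorem 4.** A sparse subspace embedding [25] with $\tilde O(q)$ rows gives $\Sigma$ in time $\tilde O(ns+q^\omega)$, with probability at least $0.99$. The independent columns and the inverse take time $O(q^\omega)$ [14]. Together with the two frames, the setup succeeds with probability at least $0.97$.

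By (1), $Z^\top PZ\preceq\Sigma\preceq2\kappa Z^\top PZ$. In particular $\ker\Sigma=\ker PZ$. So dropping the dependent columns leaves $\mathrm{col}(X)$ unchanged and makes $\Sigma$ invertible.

The projection onto $\mathrm{col}(PZ)$ is $H_X-H_0$. Hence $E=PZ\Sigma^{-1}Z^\top P$ lies between $(H_X-H_0)/(2\kappa)$ and $H_X-H_0$, and
$$\frac1{2\kappa}H_X\preceq FF^\top+E\preceq\kappa H_X .$$

The map $P_{\rm tree}$ vanishes on $\mathrm{col}(X_0)$ and satisfies $PP_{\rm tree}=P$. The matrix $I-FF^\top/\kappa$ is the identity on $\mathrm{col}(X_0)^\perp$ and has norm at most $1-1/\kappa$ on $\mathrm{col}(X_0)$. It follows that
$$\tilde P=P+\Delta,\qquad\Delta=H_0\Delta P,\qquad\|\Delta\|\le\frac{2n}{4n}=\frac12 .$$
Since $(I+\Delta)F=F$ and $(I+\Delta)P=\tilde P$,
$$M=(I+\Delta)(FF^\top+E)(I+\Delta)^\top .$$
The map $I+\Delta$ sends $\mathrm{col}(X)$ onto itself, with singular values in $[\frac12,\frac32]$. Therefore
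$$\frac1{8\kappa}H_X\preceq M\preceq3\kappa H_X .$$
After $t$ steps, the iteration has applied $\tilde H_X=I-(I-M/(3\kappa))^t$. This gives the stated accuracy, and each step costs $\tilde O(ns+q^2)$.

For the coefficients, note that $Mv-Zb\in\mathrm{col}(X_0)$ when $b=\Sigma^{-1}Z^\top\tilde P^\top v$. Accumulating these vectors $b$, with the step size, gives the coefficients of $Z$. The remainder of $\hat y$ is a gradient, and its coefficients are read off along the forest. ∎

**Proof of Theorem 5.** We use the following result of [24]. Let an $n\times n$ matrix $\tilde A$ have rank at least $k$ and singular values $\sigma_i$. Block Krylov iteration with accuracy $\epsilon'$ uses $\tilde O(k/\sqrt{\epsilon'})$ products with $\tilde A$ and $\tilde A^\top$, and $\tilde O(nk^2/\epsilon'+k^3/\epsilon'^{3/2})$ further operations. It returns orthonormal Ritz vectors $\hat x_1,\dots,\hat x_k$ of $\tilde A\tilde A^\top$, which lie in $\mathrm{col}(\tilde A)$. With probability at least $0.99$,
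$$\sigma_i^2-\epsilon'\sigma_{k+1}^2\le\|\tilde A^\top\hat x_i\|^2\le\sigma_i^2\qquad(i\le k).$$

In our case $\|\tilde A\|\le1$ and $\|\tilde A-H_XH_Y\|\le\epsilon/4$. So $|\sigma_i-d_i|\le\epsilon/4$, and the rank is at least $k$. With $\epsilon'=\epsilon/2$, the numbers $a_i=\|\tilde A^\top\hat x_i\|$ satisfy $|a_i-d_i|\le3\epsilon/4$, and in particular they are positive.

Because the $\hat x_i$ are Ritz vectors, the vectors $\tilde A^\top\hat x_i\in\mathrm{col}(Y)$ are mutually orthogonal. Thus $\hat Y$ is orthonormal and $\hat X^\top\tilde A\hat Y=\mathrm{diag}(a_i)$. Finally, $\hat X^\top\hat Y=\hat X^\top H_XH_Y\hat Y$ differs from this by at most $\epsilon/4$ in norm.

The total failure probability is at most $0.07$, and the time follows from Theorem 4. Coefficient vectors have length $O(n)$ once dependent columns of $Z$ are dropped, so they can be carried along within the same bound. ∎

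## E Proof of Theorem 6

**Encoding linear forms.** Take a set of variables and a symbol $0$ whose value is zero. A *form* is a triple $(x,y,w)$ of these symbols, and its value is $x+y-w$. Given a list of forms, add the trivial forms $(x,0,x)$ and $(0,x,x)$ for every symbol $x$. Let $X$ be the indicator matrix with one sample for each triple.

A vector $v\in\mathrm{col}(X)$ has entries $v_{xyw}=a_x+b_y+c_w$. We use two facts.

- (E1) For any values of the variables, the vector of values of the forms lies in $\mathrm{col}(X)$. To see this, take $a_x=b_x=x$ and $c_x=-x$.
- (E2) Given $v\in\mathrm{col}(X)$, shift constants between the factors so that $a_0=b_0=0$, and give each variable $x$ the value $a_x$. Then each form has value
$$x+y-w=v_{xyw}+v_{y0y}-v_{0yy}-v_{w0w}.$$

For a matrix $A$ with entries $0,\pm1$, the *program for $Ax$* is the following list. For each row, introduce variables $t_1,t_2,\dots$ for its partial sums, with the initial partial sum equal to the symbol $0$. An entry $+1$ at variable $x$ gives the form $(t_{j-1},x,t_j)$, and an entry $-1$ gives $(t_j,x,t_{j-1})$. The row ends with the *output form* $(0,0,t_{\rm last})$.

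For any values of the variables, $(Ax)_i$ equals minus the output form of row $i$, plus a signed sum of the other forms of that row. For each $x$ there are partial sums that make those other forms vanish.

For (a) and (b) we use adjacency matrices of constant degree unbalanced expanders [3]. There is a constant $\gamma>0$ such that, for all large even $m$, some $0/1$ matrix $A$ of size $\frac m2\times m$ with $O(m)$ nonzeros satisfies
$$\|A\xi\|_1\ge\|\xi\|_1\qquad\text{whenever $\xi$ has at most $\gamma m$ nonzeros.} \tag{6}$$

**Part (a).** Encode the program for $A^\top x$, so that $n=O(m)$. Let $\mathcal W\subseteq\mathbb R^m$ consist of the restrictions to the output rows of the vectors in $\mathrm{col}(X)^\perp$.

A vector is orthogonal to $\mathcal W$ exactly when its extension by zeros lies in $\mathrm{col}(X)$. By (E1) and (E2), these vectors form $\mathrm{col}(A^\top)$. Hence $\mathcal W=\ker A$, which has dimension at least $m/2$.

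A spanning set of $\mathrm{col}(X)^\perp$ therefore contains at least $m/2$ vectors whose restrictions are nonzero elements of $\ker A$. By (6), each has more than $\gamma m$ nonzeros.

**Part (b).** For each $i\le m$, take a chain of variables $x_{i0},\dots,x_{ih}$, with the forms $(0,0,x_{i0})$ and $(x_{i,j-1},x_{i,j-1},x_{ij})$ for $1\le j\le h$. Add the program for $A$ applied to $(x_{ih})_{i\le m}$. Then $n=O(mh)$.

For $v\in\mathrm{col}(X)$, define $(\Xi v)_i=2^{-h}x_{ih}$, using the values from (E2). This is a linear function of those entries of $v$ whose rows involve a variable of chain $i$ and no other variable. So $\Xi v$ has no more nonzeros than $v$.

Every form has value at most $4\|v\|$ in magnitude, which gives $\|A\,\Xi v\|_1\le4n2^{-h}\|v\|$. By (6),
$$\|\Xi v\|\le4n2^{-h}\|v\|\qquad\text{if $v$ has at most $\gamma m$ nonzeros.}$$

Let $F=[F_1,F_2]$ be an $n^C$-frame, where $F_1$ holds the columns with at most $\gamma m$ nonzeros. We have $\|F\|_F^2\le n^{C+1}$. Taking $h$ to be a large enough multiple of $\log m$ therefore gives $\|\Xi F_1\|<1$.

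Suppose that $F_2$ has fewer than $m/2$ columns. Then some unit vector $\xi\in\ker A$ is orthogonal to the columns of $\Xi F_2$. Apply (E1) with $x_{ij}=2^j\xi_i$ and the correct partial sums. Only the forms $(0,0,x_{i0})$ can be nonzero, so we get a unit vector $v\in\mathrm{col}(X)$ with $\Xi v=\xi$.

Since $FF^\top\succeq H_X$, we can write $v=F_1c_1+F_2c_2$ with $\|c_1\|\le1$. Then
$$1=\xi^\top\Xi v=\xi^\top\Xi F_1c_1<1,$$
a contradiction. So $F$ has at least $\gamma m^2/2=\Omega(n^2/\log^2n)$ nonzeros.

**Part (c).** Encode the program for $Ax$, where $A$ is now the given nonsingular matrix. Let $y$ equal $-b$ on the output rows and zero elsewhere. By (E1), $y\in\mathrm{col}(X)$.

For any nonzero $r\in\mathrm{col}(X)$, the top canonical correlation of $X$ and $r$ is 1. The assumed CCA routine therefore gives a unit vector $X\beta$ with $\langle X\beta,r\rangle\ge\|r\|/2$. Subtracting from $r$ its projection onto $X\beta$ keeps it in $\mathrm{col}(X)$ and multiplies $\|r\|^2$ by at most $3/4$.

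Starting from $r=y$, after $O(\log(m/\epsilon))$ calls we have the coefficients of a vector $v$ with $\|v-y\|\le\epsilon\|b\|/(8m)$. Read off $x$ by (E2). Each of the at most $2m$ forms of the program is within $4\|v-y\|$ of the corresponding entry of $y$. Hence $\|Ax-b\|\le8m\|v-y\|\le\epsilon\|b\|$. ∎
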